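\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\cev}[1]{\overleftarrow{#1}}
\newcommand{\Int}{\operatorname{int}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Embedding Information onto a Few Measurements\\ of a Driven System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manjunath's causal embedding theorem says that a driven system with the unique solution property, if injective in its input, embeds the space of all input sequences in the space of its state sequences. We determine how much of the state has to be measured for this to remain true. For a generic smooth system of this kind, with $m$-dimensional input and $N$-dimensional state, $4m+1$ generic measurements per time step suffice however large $N$ is, and every input value is recovered from a finite window of measurements. More precisely, $2m+1+\lfloor 2\min(m,N-m)/k\rfloor$ measurements suffice, where $k$ is the number of consecutive inputs that are determined by the states before and after them. This number is optimal for all possible $m$, $N$ and $k$. We also find the exact lag of the recovery, and give conditions under which the embedding is stable. Takens' theorem is the input-free case of the underlying estimates.
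\end{abstract}

\section{Introduction}\label{Sec_Intro}

A network of neurons, a communication channel or a physical reservoir computer may respond faithfully to a stimulus, yet an observer seldom has access to more than a few of its many variables. It then matters whether the stimulus survives in those few. The usual model is
\begin{equation}\label{eq_model}
x_{n+1}=g(u_n,x_n),\qquad y_n=f(x_n),\qquad n\in\mathbb Z,
\end{equation}
with inputs $u_n\in U$, states $x_n\in X$ and outputs $y_n\in\mathbb R^p$. The map $g$ is the \emph{driven system} and $f$ is the \emph{readout}. The system has the \emph{unique solution property} (USP), also called the echo state property, if each bi-infinite input $\bar u$ admits exactly one bi-infinite state sequence $\Psi(\bar u)$. In that case the history of the input determines the history of the state through a continuous map $H$. Our starting point is the following result.

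\begin{Theorem*}[{Manjunath \cite[Theorems 2 and 3]{Man}}]
Let $U$ and $X$ be compact metric spaces, and let $g$ be continuous with the USP. If $g(\cdot,x)$ is injective for every $x$, then $H$ and $\Psi$ are homeomorphisms onto their images.
\end{Theorem*}

This \emph{causal embedding} uses the whole state. If $X$ has dimension $N$, Whitney's theorem transfers it to a generic readout with $p=2N+1$ components. We show that for a generic system the right number is governed by the dimension $m$ of the input instead, and we compute it.

A stretch of $n$ time steps has about $N+nm$ degrees of freedom, so one might guess that $p>2m$ is the right condition. This guess is wrong. Two different input words of length $\ell+1$ can lead from a common state to a common state. As in symbolic dynamics \cite{LM}, we call such a pair a \emph{diamond}. Diamonds come in families with $2m(\ell+1)$ parameters, but their two sides can be told apart at only $\ell$ instants, and a longer observation does not help. We therefore define the \emph{depth} $k$ of $g$ as the largest word length for which no diamond starts at a reachable state. The injectivity hypothesis of \cite{Man} gives $k\ge1$.

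In Theorem~\ref{Thm1} we prove that, for a generic system with the USP and depth $k\ge 1$, a generic readout embeds the space of \emph{all} input sequences as soon as
\begin{equation}\label{eq_pstar}
p\ \ge\ 2m+1+\Big\lfloor \frac{2\min(m,N-m)}{k}\Big\rfloor .
\end{equation}
The right-hand side never exceeds $4m+1$. Each input value is a continuous function of finitely many outputs, and it is known
\begin{equation}\label{eq_D}
D=\Big\lfloor \frac{\min(N,\,2N-2m)}{p-2m}\Big\rfloor
\end{equation}
steps after it first affects the state. For a scalar input and $N=1000$, five measurements replace $2001$, and three suffice if $k\ge3$. The theorem also covers finite and fractal input spaces. In Theorem~\ref{Thm2} we show that, when injectivity is strengthened to include first derivatives, the embedding has a Lipschitz inverse and persists under perturbation of both $g$ and $f$.

Theorem~\ref{Thm3} is the converse. The lag \eqref{eq_D} is optimal for every generic system covered by Theorem~\ref{Thm1}. The bound \eqref{eq_pstar} is optimal for every such system that has a shortest diamond away from the boundaries of the input space and the reachable set. For each possible $(m,N,k)$ there is an open set of contracting systems with such a diamond (Proposition~\ref{Prop_examples}). As with Whitney's theorem, optimality refers to generic readouts; a readout tailored to the system may do with fewer components. Unlike \cite{Man}, we need $g$ to be generic, and this cannot be avoided: Remark~\ref{Rem_generic} gives a polynomial contraction satisfying the hypotheses of \cite{Man} for which a generic readout needs more than $N$ components.

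Later work related to \cite{Man} has gone in other directions. Ortega and Rossmannek \cite{OR} extend its equivalence between the USP and uniform attraction. The reservoir embedding theorems of \cite{GHO,Hart} concern inputs generated by a finite-dimensional autonomous system. For arbitrary forcing, Stark, Broomhead, Davies and Huke \cite{SBDH} extend Takens' theorem \cite{Takens}, and Ammar and Vivalda \cite{AV} prove generic observability when there are more outputs than inputs. In both, the state is reconstructed for a \emph{given} input. Finite input alphabets are studied in \cite{BHMS}. The closest precedent is the work of Muldoon, Broomhead, Huke and Hegger \cite{MBHH}, who obtain a delay embedding theorem under dynamical noise from multivariate signals. The idea of offsetting unknown forcing by several channels is theirs. Inversion with a lag is classical for linear systems \cite{SM}, and generic identification of unknown functions in continuous time is treated in \cite{BG}. Shi's sharp embedding theorem \cite{Shi}, applied to the shift on $([0,1]^m)^{\mathbb Z}$, gives the threshold $2m+1$ for generic functions of the entire bi-infinite input. Such functions need not be causal, nor functions of a state. To our knowledge, the role of the depth, the bound $4m+1$ and the exact lag are new.

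Section~\ref{Sec_Prelim} contains definitions and a general position lemma. Section~\ref{Sec_Twins} bounds the time for which two paths can remain indistinguishable. The embedding is obtained in Section~\ref{Sec_Embedding}, its stability in Section~\ref{Sec_Stability} and its optimality in Section~\ref{Sec_Sharp}. Section~\ref{Sec_Conclusions} concludes.

\section{Preliminaries}\label{Sec_Prelim}

{\bf Setting.} Let $P$ and $M$ be compact smooth manifolds without boundary, embedded in Euclidean spaces, with $\dim M=N\ge1$. The input space $U\subset P$ and the state space $X\subset M$ are nonempty compact sets. Cubes are included by placing them in tori. We fix a real number $m\in[0,N]$ such that $U$ has upper box dimension at most $m$. For a fixed $1\le r\le\infty$ put
\[
\mathcal G=\{g\in C^r(P\times M,M): g(U\times X)\subset\Int X\},\qquad \mathcal F_p=C^r(M,\mathbb R^p).
\]
These are Polish spaces. A property is \emph{generic} if it holds on a residual set. By the Kuratowski--Ulam theorem \cite[8.41]{Kechris}, if a property is generic for pairs $(g,f)$, then for generic $g$ it holds for generic $f$. Throughout,
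\[
s:=p-2m .
\]

{\bf Notation.} A \emph{path} is a sequence of states $x_i\in M$, indexed by an interval of integers, together with inputs $u_i\in U$ such that $x_{i+1}=g(u_i,x_i)$. The pairs $(u_i,x_i)$ are its \emph{edges}. A \emph{solution} is a bi-infinite path in $X$. The \emph{reachable set} $X_U=X_U(g)$ consists of the states that occur in solutions. Every finite path starting in $X_U$ extends to a solution. By compactness, the set $\{(g,x):x\in X_U(g)\}$ is closed. For a word $\mathbf u=(u_0,\dots,u_{n-1})$, we write $\phi(\mathbf u,x)$ for the state reached from $x$ under $\mathbf u$.

Let $\overline U=U^{\mathbb Z}$, and let $\cev U$ be the space of histories $\cev u=(\dots,u_{-2},u_{-1})$. Both carry the product topology. The map $R:\cev U\to\cev U$ deletes the last entry. When $g$ has the USP, $x_0$ is a continuous function of $\cev u$ \cite{Man}. Hence we have continuous maps
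\[
H_f(\cev u)=(\dots,y_{-1},y_0),\qquad \Psi_f(\bar u)=(y_n)_{n\in\mathbb Z}.
\]

\begin{Definition}
The map $H_f$ is a \emph{causal embedding with lag} $D\ge0$ if $H_f(\cev u)=H_f(\cev v)$ implies $R^D\cev u=R^D\cev v$.
\end{Definition}

By compactness, $R^D\cev u$ is then a continuous function of $H_f(\cev u)$, and $\Psi_f$ is an embedding. Lag $0$ means that $H_f$ itself is an embedding.

\begin{Definition}
The \emph{depth} of $g$ is the supremum of all $k\ge0$ such that $\phi(\cdot,x):U^k\to X$ is injective for every $x\in X_U$.
\end{Definition}

Injectivity for one word length implies it for all shorter lengths, as one sees by appending letters.

\begin{Example}
Let $U=[-1,1]^m$, $X=[-1,1]^N$ and $g(u,x)=\tanh(W_1u+W_2x)$, with $W_1$ injective and $\|W_2\|<1$. Every system $C^1$-close to $g$ is a contraction in $x$ and is injective in $u$. Thus a whole neighbourhood of $g$ in $\mathcal G$ consists of systems with the USP and depth at least one.
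\end{Example}

{\bf General position.} We use a variant of multijet transversality \cite{GG}, proved with polynomial perturbations as in \cite{SYC}. Given $E,V\ge0$, let $\mathcal B$ be the manifold of tuples $b=(e_1,\dots,e_E;z_1,\dots,z_V)$ of distinct points $e_a\in P\times M$ and distinct points $z_i\in M$. Let $\mathcal J\to\mathcal B$ be the bundle whose fibre over $b$ consists of all possible values and first derivatives of $g$ at the $e_a$ and of $f$ at the $z_i$. A pair $(g,f)$ defines a section $j(g,f)$ of $\mathcal J$. We write $\dim_H$ for Hausdorff dimension.

\begin{Lemma}\label{Lemma_gp}
Let $Q$ be a second countable manifold and $\beta:Q\to\mathcal B$ a smooth map. Let $S$ be a submanifold of codimension $c$ of the pullback $\beta^*\mathcal J$, whose projection to $Q$ is a submersion. Let $Q_0\subset Q$ be $\sigma$-compact with $\dim_HQ_0<c$. Then for generic $(g,f)$ there is no $q\in Q_0$ with $\big(q,j(g,f)(\beta(q))\big)\in S$.
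\end{Lemma}

{\bf Proof.} Let $\mu$ be the fibre dimension of $\mathcal J$. The part of $S$ over $Q_0$ is $\sigma$-compact, and locally it is the product of a piece of $Q_0$ with an open subset of $\mathbb R^{\mu-c}$. Its image in $\mathcal J$ is therefore a countable union of compact sets $K$ with $\dim_HK<\mu$. The pairs whose section misses one such $K$ form an open set. It remains to show that this set is dense.

Smooth pairs are dense, so let $(g,f)$ be smooth. Let $\Pi$ be the projection of a tubular neighbourhood onto $M$. Put $g_\theta=\Pi\circ(g+\theta_1)$ and $f_\theta=f+\theta_2$, where $\theta=(\theta_1,\theta_2)$ ranges over a small ball in the space of pairs of polynomial maps of degree at most $2(E+V)$. Let $n$ be the dimension of this space. Such polynomials take arbitrary values and first derivatives at the points of any $b\in\mathcal B$. Hence $(\theta,b)\mapsto j(g_\theta,f_\theta)(b)$ is a submersion into $\mathcal J$. The preimage of $K$ has Hausdorff dimension at most $\dim_HK+n-\mu<n$, so its projection to the ball is a null set. $\blacksquare$

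In our applications $S$ is given by conditions of three kinds. We prescribe values of $g$ at distinct points, we require $f$ to be constant on the blocks of a partition of $\{z_1,\dots,z_V\}$, and we prescribe derivatives on linearly independent vectors. For each $q$ these conditions are independent, so their codimensions add and $S\to Q$ is a submersion.

\section{Indistinguishable Paths of a Driven System}\label{Sec_Twins}

The conditions $f(x_i)=f(x_i')$ along two paths need not be independent, since the paths may revisit their own states or each other's. With arbitrary inputs such coincidences occur in continuous families and cannot be perturbed away. The next lemma accounts for all of them at once.

A \emph{transition graph} on a finite set $Z\subset M$ is a finite set of pairs $(u,z)\in U\times Z$ with $g(u,z)\in Z$, each regarded as an edge from $z$ to $g(u,z)$. Components and trees refer to the underlying undirected multigraph, in which loops and parallel edges count as cycles. In a tree, a directed walk never repeats a vertex and is determined by its two ends.

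\begin{Lemma}\label{Lemma_count}
For generic $(g,f)$, every transition graph on a finite set $Z$ satisfies
\begin{equation}\label{eq_count}
p\,\big(|Z|-|f(Z)|\big)\ \le\ m|Z|+(N-m)\,t,
\end{equation}
where $t$ is the number of its components that are trees.
\end{Lemma}

{\bf Proof.} Let $V=|Z|$. In each component that is not a tree, delete edges until it has as many edges as vertices. This leaves $E=V-t$ edges in all. Fix the combinatorial type of the resulting graph and of the partition of $Z$ into fibres of $f$. There are countably many types.

Let $Q\subset M^V\times P^E$ be the open set of choices of vertices and edge inputs for which the vertices are distinct and the edges are distinct. Let $Q_0$ be the part of $Q$ with all inputs in $U$, so that $\dim_HQ_0\le VN+Em$. The edges impose $EN$ conditions on $g$, and the partition imposes $p(V-|f(Z)|)$ conditions on $f$. By Lemma~\ref{Lemma_gp}, the type occurs for a generic pair only if
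\[
EN+p\,(V-|f(Z)|)\le VN+Em .
\]
This is \eqref{eq_count}. $\blacksquare$

We call two paths \emph{twins} on an interval $I$ if $x_i\ne x_i'$ and $f(x_i)=f(x_i')$ for all $i\in I$.

\begin{Lemma}\label{Lemma_twins}
Suppose that $s>0$ and that $(g,f)$ satisfies the conclusion of Lemma~\ref{Lemma_count}. Let two paths be twins on $[1,\ell]$, where $\ell\ge1$.
\begin{enumerate}
\item We have $s\ell\le 2(N-m)$.
\item If $x_0=x_0'$, then $s\ell\le N$.
\item If $x_0=x_0'$ and $x_{\ell+1}=x_{\ell+1}'$, then $s\ell\le 2m$.
\end{enumerate}
\end{Lemma}

{\bf Proof of (i).} Let $W=\{x_i,x_i':1\le i\le \ell\}$, with the graph traced by the two paths during $[1,\ell]$. Each fibre of $f|_W$ has at least two points, so
\begin{equation}\label{eq_half}
|W|-|f(W)|\ge |W|/2 .
\end{equation}
Now \eqref{eq_count} gives $s|W|\le 2(N-m)t$. In particular $t\ge1$. Every component contains one of the two paths, so a component that is a tree has at least $\ell$ vertices. Thus $|W|\ge t\ell$, and (i) follows.

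We also record that \emph{the unordered pairs $\{x_i,x_i'\}$, $1\le i\le\ell$, are all different}. If the pairs at times $a<b$ were equal, every vertex of the graph traced during $[a,b]$ would have an outgoing edge. No component would then be a tree. This contradicts $t\geq 1$ for twins on $[a,b]$.

{\bf Proof of (ii).} Let $Z=W\cup\{x_0\}$, with the connected graph traced during $[0,\ell]$. Note that $|Z|-|f(Z)|\ge|W|-|f(W)|$. We claim that $|Z|=2\ell+1$.

If the graph is a tree, the $2\ell+1$ initial segments of the two paths are different directed walks from $x_0$, so they have different endpoints. If it is not a tree, then \eqref{eq_count} and $p>2m$ give
\[
2\big(|W|-|f(W)|\big)<|Z|\le |W|+1 .
\]
Comparing with \eqref{eq_half}, we find that $x_0\notin W$ and that every fibre of $f|_W$ has exactly two points. The pairs $\{x_i,x_i'\}$ are then fibres. Being different, they are disjoint. This proves the claim.

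Since $t\le1$, inequality \eqref{eq_count} now gives $p\ell\le m(2\ell+1)+N-m$, which is (ii).

{\bf Proof of (iii).} The graph traced during $[0,\ell+1]$ is connected and has at most $2\ell+2$ vertices. It is not a tree, since it contains two different directed walks with the same ends. By the claim above, $|W|=2\ell$. Hence \eqref{eq_count} and \eqref{eq_half} give $p\ell\le m(2\ell+2)$. $\blacksquare$

\section{Causal Embedding through a Readout}\label{Sec_Embedding}

For a system of depth $k\ge1$, possibly infinite, the condition on the number of measurements is
\begin{equation}\label{eq_cond}
s>0\qquad\text{and}\qquad sk>2\min(m,N-m).
\end{equation}
It holds whenever $p>4m$. For integer $m$ it is equivalent to \eqref{eq_pstar}.

\begin{Theorem}\label{Thm1}
The following holds for generic $g\in\mathcal G$. Suppose that $g$ has the USP and depth $k\ge1$, and that $p$ satisfies \eqref{eq_cond}. Let $D$ be as in \eqref{eq_D} and let $L=\lfloor 2(N-m)/s\rfloor$. Then for generic $f\in\mathcal F_p$:
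\begin{enumerate}
\item There is a continuous map $\Theta$, defined on the output windows that occur, such that
\[
(u_n,x_n)=\Theta(y_{n-L},\dots,y_{n+D+1})\qquad\text{for all }\bar u\in\overline U\text{ and }n\in\mathbb Z .
\]
\item $H_f$ is a causal embedding with lag $D$, and $\Psi_f$ is a topological conjugacy between the shift on $\overline U$ and the shift on $\Psi_f(\overline U)\subset(\mathbb R^p)^{\mathbb Z}$.
\end{enumerate}
\end{Theorem}

{\bf Proof of (i).} By the Kuratowski--Ulam theorem, applied for each $p$, we may assume that $(g,f)$ satisfies the conclusion of Lemma~\ref{Lemma_count}. Take two solutions whose outputs agree on $[-L,D+1]$. By Lemma~\ref{Lemma_twins}(i) they are not twins on $[-L,0]$. So $x_a=x_a'$ for some $a\in[-L,0]$.

We show that for any $a\in[-L,0]$, the equality $x_a=x_a'$ implies $x_{a+1}=x'_{a+1}$. Suppose not. Let $\ell$ be the largest integer in $[1,D+1]$ such that the solutions are twins on $[a+1,a+\ell]$. Parts (i) and (ii) of Lemma~\ref{Lemma_twins} give $\ell\le D$. The outputs thus agree at time $a+\ell+1$, and maximality of $\ell$ forces $x_{a+\ell+1}=x'_{a+\ell+1}$. So two different words of length $\ell+1$ lead $x_a\in X_U$ to the same state, whence $\ell\ge k$. Parts (i) and (iii) of the lemma now give
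\[
sk\le s\ell\le 2\min(m,N-m),
\]
contrary to \eqref{eq_cond}.

It follows that $x_0=x_0'$ and $x_1=x_1'$. Since $k\ge1$, also $u_0=u_0'$. Hence $\Theta$ is well defined. The solutions, together with their inputs, form a compact space. The map that sends a solution to its output window is therefore a quotient map onto its image, and $\Theta$ is continuous. Other values of $n$ follow by shifting time.

{\bf Proof of (ii).} By (i), the outputs up to time $0$ determine $u_n$ for all $n\le-D-1$. Thus $H_f$ is a causal embedding with lag $D$. The map $\Psi_f$ is a continuous injection of a compact space, and it commutes with the shifts. $\blacksquare$

\begin{Remark}\label{Rem_noUSP}
The proof of (i) compares two arbitrary solutions and does not use the USP. That property serves only to define $H_f$ and $\Psi_f$. Nor is $U$ required to be a manifold. If $U$ is finite, or has upper box dimension less than $1/4$, a scalar readout suffices.
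\end{Remark}

\section{Input-Output Map as a Stable Embedding}\label{Sec_Stability}

In this section $m=\dim P$. For an integer $k\ge1$, let $\mathcal G_k$ be the set of $g\in\mathcal G$ such that, for every $x\in X_U$, the map $\phi(\cdot,x)$ is injective on $U^k$ and has injective derivative at each point of $U^k$.

The set $\mathcal G_k$ is open. Indeed, suppose systems outside $\mathcal G_k$ converge to $g$. Along a subsequence, the offending reachable states converge to a point of $X_U(g)$. Unit kernel vectors converge to a unit kernel vector. Pairs of colliding words converge either to two different colliding words or to a single word, and in the latter case their normalized differences converge to a kernel vector. Thus $g\notin\mathcal G_k$.

\begin{Theorem}\label{Thm2}
Let $p$ and $k$ satisfy \eqref{eq_cond}, and let $0<\lambda\le1$. There is an open and dense set of pairs $(g,f)\in\mathcal G_k\times\mathcal F_p$ for which any two solutions satisfy
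\begin{equation}\label{eq_Lip}
|u_0-u_0'|+|x_0-x_0'|\ \le\ C\,\sup_{n\in\mathbb Z}\lambda^{|n|}\,|y_n-y_n'| ,
\end{equation}
with a constant $C$ that is locally uniform in $(g,f)$.
\end{Theorem}

When $g$ has the USP, \eqref{eq_Lip} says that $\Psi_f$ is an embedding whose inverse is Lipschitz for the supremum metrics with weights $\lambda^{|n|}$. The proof rests on an infinitesimal form of Lemma~\ref{Lemma_twins}. An \emph{invisible variation} of a path is a family of vectors $\eta_i\in T_{u_i}P$ and $\xi_i\in T_{x_i}M$ with
\begin{equation}\label{eq_var}
\xi_{i+1}=dg(u_i,x_i)(\eta_i,\xi_i),\qquad df(x_i)\,\xi_i=0 .
\end{equation}

\begin{Lemma}\label{Lemma_tangent}
Let $s\ge1$. For generic $(g,f)$, every invisible variation with $\xi_1,\dots,\xi_\ell$ all nonzero, $\ell\geq 1$, satisfies $s\ell<2(N-m)$. If moreover $\xi_0=0$ and $\xi_{\ell+1}=0$, then $s\ell<2m$.
\end{Lemma}

{\bf Proof.} We apply Lemma~\ref{Lemma_gp} with $Q_0=Q$, separately for each pattern of coincidences among the states and edges. A configuration can occur for a generic pair only if its \emph{excess}, the number of parameters minus the number of conditions, is nonnegative.

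Consider a path with $n$ steps, $V$ distinct states and $E\le n$ distinct edges. Its states and inputs give $VN+Em$ parameters, and its edges give $EN$ conditions. Since $V\le E+1$, the path contributes at most $N+nm$ to the excess. If a state is repeated, then $V\le E$ and it contributes at most $nm$.

Call a family of tangent vectors \emph{free} if those based at any one point are linearly independent. If the $\xi_i$ are free, so are the vectors $(\eta_i,\xi_i)$, and the conditions \eqref{eq_var} are independent. We normalize $|\xi_1|=1$.

{\bf Claim.} The vectors $\xi_1,\dots,\xi_\ell$ are free.

Otherwise there is $1\le n<\ell$ such that $\xi_1,\dots,\xi_n$ are free and $\xi_{n+1}$ is a linear combination of those among them that are based at $x_{n+1}$. As $\xi_{n+1}\ne0$, the path $x_1,\dots,x_{n+1}$ repeats a state. The vectors $\xi_i,\eta_i$ for $1\le i\le n$ and the coefficients of the combination add at most $nN+nm+n-1$ parameters. The equations \eqref{eq_var} for $1\le i\le n$ add $nN+np$ conditions. The excess is at most $2nm+n-1-np=n(1-s)-1<0$. This proves the claim.

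For the path $x_1,\dots,x_\ell$ with its variation, the excess is now at most
\[
\big[N+(\ell-1)m\big]+\big[\ell N+(\ell-1)m-1\big]-(\ell-1)N-\ell p=2(N-m)-1-s\ell .
\]
This gives the first assertion. If $\xi_0=0$, then $\eta_0\ne0$ because $\xi_1\ne0$. Hence $(\eta_0,0),(\eta_1,\xi_1),\dots,(\eta_\ell,\xi_\ell)$ are free. If also $\xi_{\ell+1}=0$, the excess for the path $x_0,\dots,x_{\ell+1}$ is at most
\[
\big[N+(\ell+1)m\big]+\big[\ell N+(\ell+1)m-1\big]-(\ell+1)N-\ell p=2m-1-s\ell .
\]
This gives the second assertion. $\blacksquare$

{\bf Proof of Theorem~\ref{Thm2}.} Let $(g,f)\in\mathcal G_k\times\mathcal F_p$ satisfy the conclusions of Lemmas~\ref{Lemma_count} and~\ref{Lemma_tangent}. Such pairs are dense. It suffices to prove \eqref{eq_Lip}, with a single constant, on a neighbourhood of $(g,f)$.

First, every invisible variation of a solution of $g$ vanishes. Suppose some $\xi_i\ne0$. By Lemma~\ref{Lemma_tangent}, the maximal interval around $i$ on which $\xi$ is nonzero is finite, say $[1,\ell]$, and $s\ell<2\min(m,N-m)$. The nonzero vector $(\eta_0,\dots,\eta_\ell)$ lies in the kernel of the derivative of $\phi(\cdot,x_0)$. If $\ell+1\le k$, padding it with zeros contradicts $g\in\mathcal G_k$. If $\ell\ge k$, we contradict \eqref{eq_cond}. So all $\xi_i$ vanish, and then all $\eta_i$ vanish because $g\in\mathcal G_k$.

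Suppose now that the assertion fails. Then there are pairs $(g^\nu,f^\nu)\to(g,f)$ and, for each $\nu$, two solutions of $g^\nu$ with
\[
\delta_0>\nu\sup_n\lambda^{|n|}|y_n-y_n'|,\qquad\text{where }\delta_n=|u_n-u_n'|+|x_n-x_n'| .
\]
Choose $a$ with $\lambda^{|a|}\delta_a\ge\frac12\sup_n\lambda^{|n|}\delta_n$, and move the origin of time to $a$. After this shift $\delta_0>0$ and, for every $i$,
\begin{equation}\label{eq_rescale}
\delta_i\le2\lambda^{-|i|}\delta_0,\qquad |y_i-y_i'|\le 2\lambda^{-|i|}\delta_0/\nu .
\end{equation}
Along a subsequence, the two solutions converge coordinatewise to solutions of $g$ with equal outputs. By the proof of Theorem~\ref{Thm1}(i) and Remark~\ref{Rem_noUSP}, the limits coincide, inputs included. By \eqref{eq_rescale}, along a further subsequence $(u_i'-u_i)/\delta_0$ and $(x_i'-x_i)/\delta_0$ converge for every $i$ to tangent vectors $\eta_i$ and $\xi_i$, with $|\eta_0|+|\xi_0|=1$. The $C^1$ convergence of $(g^\nu,f^\nu)$ and \eqref{eq_rescale} give \eqref{eq_var}. We have found a nonzero invisible variation, which is a contradiction. $\blacksquare$

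\begin{Remark}
Let $P$ be a point, $X=M$ and $p=1$, so that $m=0$ and $s=1$. If $g$ is a diffeomorphism, distinct states never merge and nonzero vectors never vanish. Lemma~\ref{Lemma_twins}(i) and Lemma~\ref{Lemma_tangent} then say that, generically, $2N+1$ consecutive outputs define an injective immersion of $M$. This is Takens' theorem \cite{Takens}, with its original number of delays.
\end{Remark}

\section{Optimality of the Dimension and the Lag}\label{Sec_Sharp}

In this section $m=\dim P\ge1$ and $\Int U\ne\emptyset$. By invariance of domain, the depth of a system with the USP is then at most $N/m$. An \emph{interior diamond of length} $\ell+1$ is a pair of different words in $(\Int U)^{\ell+1}$ that lead some $x_0\in\Int X_U$ to the same state. We say that the depth $k$ is \emph{attained in the interior} if there is an interior diamond of length $k+1$. The number $s=p-2m$ may now have either sign.

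\begin{Theorem}\label{Thm3}
The following holds for generic $g\in\mathcal G$. Suppose that $g$ has the USP and depth at least one, and let $p,\ell\ge1$.
\begin{enumerate}
\item If $s\ell\le\min(N,2N-2m)$, then for all $f$ in a nonempty open subset of $\mathcal F_p$ the map $H_f$ is not a causal embedding with lag $\ell-1$.
\item If $g$ has an interior diamond of length $\ell+1$ and $s\ell\le2\min(m,N-m)$, then for all $f$ in a nonempty open subset of $\mathcal F_p$ the map $\Psi_f$ is not injective.
\end{enumerate}
\end{Theorem}

Taking $\ell=D+1$ in (i) and $\ell=k$ in (ii), and using Theorem~\ref{Thm1}, we obtain an exact criterion.

\begin{Corollary}
The following holds for generic $g\in\mathcal G$. Suppose that $g$ has the USP and that its depth $k\ge1$ is attained in the interior. Let $p\ge1$ and $D\ge0$ be any integers. Then $H_f$ is a causal embedding with lag $D$ for generic $f\in\mathcal F_p$ if and only if
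\[
(p-2m)\,k>2\min(m,N-m)\quad\text{and}\quad(p-2m)(D+1)>\min(N,2N-2m).
\]
\end{Corollary}

We first solve the linearized problem. Given matrices $A_i,A_i'$ of size $N\times N$, $B_i,B_i'$ of size $N\times m$ and $C_i,C_i'$ of size $p\times N$, put
\[
\xi_0'=\xi_0,\qquad \xi_{i+1}=A_i\xi_i+B_i\eta_i,\qquad \xi_{i+1}'=A_i'\xi_i'+B_i'\eta_i' .
\]
Define two linear maps of the variables $\xi_0,\eta_i,\eta_i'$ by
\[
\Lambda_1=(C_i\xi_i-C_i'\xi_i')_{1\le i\le\ell},\qquad \Lambda_2=(\Lambda_1,\ \xi_{\ell+1}-\xi_{\ell+1}').
\]

\begin{Lemma}\label{Lemma_linear}
If $s\ell\le\min(N,2N-2m)$, then $\Lambda_1$ is surjective for a dense set of choices of the matrices. If $s\ell\le2\min(m,N-m)$, the same is true of $\Lambda_2$.
\end{Lemma}

{\bf Proof.} Minors are polynomials in the entries, so one surjective choice is enough. We may assume $s\ge0$, since the case $p<2m$ follows from $p=2m$ by deleting rows.

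Let $w$ consist of the first $N-m$ coordinates of $\xi_0$, and $w'$ of the last $N-m$. Together they contain $\kappa=\min(N,2N-2m)$ different coordinates of $\xi_0$. Choose the matrices so that $\xi_i=(\eta_{i-1},w)$ and $\xi_i'=(\eta_{i-1}',w')$ for $1\le i\le\ell$. Every linear map from $(\xi_i,\xi_i')$ to $\mathbb R^p$ has the form $C_i\xi_i-C_i'\xi_i'$. Let the $i$th one list $\eta_{i-1}$, $\eta_{i-1}'$ and $s$ of the $\kappa$ coordinates, with no coordinate used twice. This is possible when $s\ell\le\kappa$. Then $\Lambda_1$ is a list of distinct variables, so it is surjective.

The second hypothesis implies $s\ell\le\kappa$, because $2\min(m,N-m)\le N$. The difference $\xi_{\ell+1}-\xi_{\ell+1}'$ can be any linear function of $w,w',\eta_\ell,\eta_\ell'$ with values in $\mathbb R^N$. Among their coordinates, the number of variables not used by $\Lambda_1$ is
\[
\kappa-s\ell+2m=N+\min(2m,N)-s\ell\ \ge\ N .
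\]
Listing $N$ of them makes $\Lambda_2$ surjective. $\blacksquare$

{\bf Proof of Theorem~\ref{Thm3}.} The boundary of an open or closed subset of $\mathcal G$ is nowhere dense. A generic $g$ therefore avoids any given countable family of such boundaries. We use this three times.

{\bf Step 1: the reachable set.} For each member $O$ of a countable base of $M$, the set $\{g:O\subset X_U(g)\}$ is closed. Hence, for generic $g$,
\begin{equation}\label{eq_robust}
\text{each point of $\Int X_U(g)$ has a neighbourhood contained in $X_U(\tilde g)$ for all $\tilde g$ near $g$.}
\end{equation}

Next let $g$ be any system with the USP, and let $u_*\in\Int U$. The solution for the constant input $u_*$ is unique, so it is a fixed point $x_*\in\Int X$. Let $A$ and $B$ be the derivatives of $g$ in $x$ and $u$ at $(u_*,x_*)$. After an arbitrarily small perturbation, $I-A$ is invertible and $(B,AB,\dots,A^{N-1}B)$ has rank $N$. The fixed point and the rank condition then persist for all nearby systems. For each of these, $\phi(\cdot,x_*)$ is a submersion at the constant word of length $N$, so $\Int X_U\ne\emptyset$. Thus every system with the USP lies in the closure of the interior of $\{g:\Int X_U(g)\ne\emptyset\}$. Consequently a generic system with the USP has $\Int X_U\ne\emptyset$.

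{\bf Step 2: reduction.} In case (i), call a pair $(g,f)$ \emph{bad} if there are two paths with $x_0=x_0'\in X_U$ and $u_0\ne u_0'$ that satisfy
\begin{equation}\label{eq_bad}
f(x_i)=f(x_i')\qquad(1\le i\le\ell).
\end{equation}
In case (ii), add the equation $x_{\ell+1}=x_{\ell+1}'$ to \eqref{eq_bad}. By giving the two paths a common past, and in case (ii) a common future, we see that a bad pair with the USP fails in the asserted way.

Let $\mathcal W$ be the projection to $\mathcal G$ of the interior of the set of bad pairs. It is open. As the case, $p$ and $\ell$ vary, there are countably many such sets. So it suffices to show that a system $g$ which satisfies the hypotheses and the conclusions of Step 1 lies in the closure of $\mathcal W$. In case (ii) we first replace the given interior diamond by a shortest one. Then still $\ell\ge1$, because the depth is at least one, and the inequality for $s\ell$ is preserved. The last edges $e=(u_\ell,x_\ell)$ and $(u_\ell',x_\ell')$ are now different, since otherwise we could delete them.

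{\bf Step 3: making the letters distinct.} In case (i), choose $x_0\in\Int X_U$ and two words of length $\ell$ whose $2\ell$ letters are distinct points of $\Int U$.

In case (ii) we must preserve the diamond while changing its letters. Let $\chi$ be a bump function of small support that equals $1$ near $e$ and vanishes near all edges of the diamond different from $e$. In a chart around $x_{\ell+1}$ put $g_v=g+\chi v$, for small $v\in\mathbb R^N$. Let $F(v,\mathbf u,\mathbf u')$ be the difference, in this chart, of the two states reached from $x_0$ under $g_v$. By the chain rule, $\partial_vF$ at the given diamond is the identity plus one term for each earlier occurrence of $e$ in either path. Up to sign, each such term is a nonempty product of derivatives $\partial_xg$ at edges of the diamond.

Suppose we first multiply all these derivatives by $\tau$, leaving the values of $g$ at the edges unchanged. Then $\det\partial_vF$ becomes a polynomial in $\tau$ that equals $1$ at $\tau=0$. It is therefore nonzero for some $\tau$ arbitrarily close to $1$, and this change is realized by a small perturbation of $g$. By the implicit function theorem, all words near $\mathbf u,\mathbf u'$ then form a diamond of $g_v$ for a suitable small $v$. Since $m\ge1$, we can choose their $2\ell+2$ letters to be distinct.

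{\bf Step 4: a persistent collision.} In both cases the edges of the two paths are now distinct. By adding bump functions times small affine maps in charts, we can alter the value and derivative of $g$ near each edge independently. In this way we first move the states $x_i,x_i'$, $1\le i\le\ell$, to $2\ell$ distinct nearby positions, keeping $x_0$, the letters and, in case (ii), the common endpoint. We then adjust the derivatives $(A_i,B_i)$ and $(A_i',B_i')$ at the edges, and choose $C_i,C_i'$, so that $\Lambda_1$ in case (i), or $\Lambda_2$ in case (ii), is surjective. Lemma~\ref{Lemma_linear} allows this with an arbitrarily small change of $g$.

Choose a smooth $f$ that vanishes at the $2\ell$ states and has derivatives $C_i,C_i'$ there. Regard \eqref{eq_bad}, with its extra equation in case (ii), as a system in the unknowns $(x_0,\mathbf u,\mathbf u')$. We have a solution at which its derivative is $\Lambda_1$ or $\Lambda_2$, and hence surjective. Every pair $C^1$-close to the one constructed therefore has a nearby solution. Its letters are distinct and lie in $\Int U$, and its initial state is reachable by \eqref{eq_robust}. So the perturbed system lies in $\mathcal W$. All the perturbations were arbitrarily small, and the proof is complete. $\blacksquare$

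Every value of the threshold \eqref{eq_pstar} does occur.

\begin{Proposition}\label{Prop_examples}
Let $U=[-1,1]^m$, $X=[-1,1]^N$ and $1\le k\le N/m$. There is a nonempty open subset of $\mathcal G_k$ whose members are contractions in $x$, and so have the USP, and whose depth equals $k$ and is attained in the interior.
\end{Proposition}

{\bf Proof.} Write $x=(x^1,\dots,x^N)$ and form the vector $(u,x^1,\dots,x^{N-m})\in\mathbb R^N$. If $km<N$, replace its entry in position $km+1$ by the square of that entry. Divide the result by $4$, and call it $g(u,x)$.

The derivative of $g$ in $x$ has norm at most $1/2$ for the maximum norm, so all nearby systems are contractions. After $k$ steps, the first $km$ coordinates of the state are $(4^{-1}u_{k-1},\dots,4^{-k}u_0)$. Hence $g$ lies in the open set $\mathcal G_k$. At the next step the first coordinate of $u_0$ is squared or discarded. So the two words of length $k+1$ with $u_0=(\pm\frac12,0,\dots,0)$ and $u_1=\dots=u_k=0$ form a diamond from any state, and their last edges differ.

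After $N$ steps the state does not depend on the initial state. Its coordinates are nonzero multiples of distinct input coordinates or of their squares. Thus $\phi(\cdot,x)$ is a submersion at any word in $(\Int U)^N$ with nonzero entries. It follows that a fixed open ball lies in $\phi(U^N,x)$ for all $x\in X$ and all systems near $g$. This ball is contained in their reachable sets. Take $x_0$ in the ball and apply Steps 3 and 4 above, in case (ii), with $\ell=k$ and $p=2m$. They produce an open set of systems near $g$, each with an interior diamond of length $k+1$. $\blacksquare$

\begin{Remark}\label{Rem_generic}
Theorem~\ref{Thm1} fails without genericity of $g$. Take the unperturbed system of the last proof, with $k=1$ and $N>4m$. It has the USP and is injective in $u$. Changing the sign of the first coordinate of one input changes the next state $z$ to its reflection $\hat z$ in the first coordinate, and changes no other state. So $\Psi_f$ is not injective if $f(z)=f(\hat z)$ for some $z\in X_U$ with $z\ne\hat z$. For any $p\le N$, we can choose $f$ so that $z\mapsto f(z)-f(\hat z)$ vanishes with surjective derivative at such a point of $\Int X_U$. This zero persists for all nearby readouts.
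\end{Remark}

\section{Conclusions}\label{Sec_Conclusions}

The causal embedding of \cite{Man} does not require access to the whole state. For a generic system with an $m$-dimensional input, between $2m+1$ and $4m+1$ generic measurements per step carry every input sequence, and the input can be read from a finite window. The number of measurements is set by the shortest input words that the system confuses. A large state space costs only time, through the lag \eqref{eq_D}.

Two questions remain open. We have not shown that the depth of a generic system is always attained in the interior, which would make the criterion of Section~\ref{Sec_Sharp} unconditional. Also, our genericity is in the space of all $C^r$ systems, and we do not know whether the same bounds hold for almost all weights in a fixed family of recurrent networks.

\end{document}
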